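# The Cost of Exploration in Qualitative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who cannot supply the transition probabilities of a Markov Decision Process can often compare them. We determine how much exploration such comparisons save. Stochastic dominance constraints partially order the cumulative transition probabilities; let $\alpha_k$ be the size of the largest union of $k$ antichains in this order. We give a polynomial-time algorithm whose regret in $K$ episodes is at most $\min_k(\sqrt{\alpha_kK}+K/k)$, up to logarithms and factors polynomial in the horizon and the branching factor $B$. This rate is optimal for every set of constraints that allows all listed transitions to have non-negligible probability at once. For known systems driven by scalar noise of unknown distribution, the worst-case optimal regret is $(BK)^{2/3}$, up to the horizon and one logarithm. Rewards and values need not be monotone or smooth.

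## 1. Introduction

An agent with no model of its environment has to try each action in each state that might matter. Comparative knowledge should spare it some of this work. If a wheel is known to slip at least as often on ice as on gravel, then every slip on gravel is also evidence about ice, and the agent may never have to drive there.

Epshteyn and DeJong (2006) expressed such knowledge as stochastic dominance constraints. Their learning algorithm carries a conclusion of the form "this transition has probability zero" from one state to another, and it needed less exploration than conventional reinforcement learning (RL) on the mountain car. They gave no bound on the amount of exploration. Their work therefore leaves a basic question open: given a qualitative description, how much exploration is still necessary, and can an efficient agent manage with that much?

We answer this question in terms of regret. Suppose that episodes have $H$ steps and that each action has at most $B$ possible successors. A description partially orders the cumulative transition probabilities. Let $\alpha_k$ be the size of the largest union of $k$ antichains in this order, let $w=\alpha_1$ be its width, and put

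$$\rho(K)=\min_{1\le k\le K}\Big(\sqrt{\alpha_kK}+\frac Kk\Big).$$

Writing $L$ for a logarithm of the problem size, we prove the following.

- For every description, a polynomial-time algorithm has regret $O(BH^{3/2}L^{5/2}\rho(K))$.
- For every description that allows all listed transitions to have probability at least $\beta$, there are rewards and a start distribution for which every agent has worst-case regret $\Omega\big(B^{-1}\sqrt{\beta/H}\,\min\{K,\rho(K)\}\big)$.
- In terms of width alone, the algorithm has regret $O\big(HL(wB^2K^2)^{1/3}\big)$. The exponents of $w$, $B$ and $K$ are all optimal.

The mountain car and cart-pole models of Epshteyn and DeJong have width one, however many states they contain.

The main obstacle is that optimism, the usual rule for exploration, can have linear regret even at width one. An optimistic agent can work its way along a long chain, refuting one hope at a time. We show that this cannot happen if the maximum in value iteration is replaced by a soft maximum. The policy can then move away from its past behavior only by lowering its own optimistic value. Error under the current policy is thus controlled by error on data already collected, which the partial order bounds.

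Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present the planning and learning algorithms. Section 6 proves the lower bounds, Section 7 gives examples, and Section 8 concludes.

## 2. Related Work

Without prior knowledge, the optimal regret with $|S|$ states and $A$ actions is about $\sqrt{|S|AK}$ (Zhang et al., 2021). Bounds based on the eluder dimension (Osband & Van Roy, 2014) do not remove the dependence on $|S|$ here, because the monotone functions on a chain of $n$ points have eluder dimension $n$. The decision-estimation coefficient (Foster et al., 2021) applies to arbitrary model classes. Its upper and lower bounds differ by an estimation term (see Chen et al., 2024), and it does not in general give an efficient algorithm.

Known dynamics with unknown noise have been studied as exogenous MDPs. For unobserved noise, Wan et al. (2024) obtain regret of order $r\sqrt K$, where $r$ is a linear dimension. In the scalar noise model, $r$ can be as large as the number of state-action pairs. Alharbi et al. (2024) treat additive disturbances, where a known drift lets the agent recover the noise from a transition. Our agent sees only an interval that contains the noise. Jiang and Powell (2015) exploit monotone value functions, which we do not assume.

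Two one-step cases of the $K^{2/3}$ rate are known: posted prices (Kleinberg & Leighton, 2003) and bandits whose rewards are monotone in a scalar context (Chatterjee & Sen, 2021). We know of no earlier bound that matches an arbitrary partial order, or of one that identifies the dependence on $B$.

Several of our ingredients are standard. Pooling observations over intervals comes from shape-restricted confidence bands (Dümbgen, 2003). Optimistic planning over sets of kernels follows Givan et al. (2000) and Jaksch et al. (2010). Soft value iteration and its relation to relative entropy are well known (Ziebart et al., 2010), and Tiapkin et al. (2023) combine it with optimism for entropy-regularized objectives. The idea that a restricted sequence of distributions cannot keep surprising a learner appears in Xie et al. (2023) and Block et al. (2024). There the restriction is an assumption on the environment, whereas here the algorithm enforces it. The lower bounds use the change-of-measure method of Auer et al. (2002).

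## 3. Preliminaries

There is a finite set $S$ of states, each with $A\ge2$ actions. Let $Z$ be the set of state-action pairs. Each $z\in Z$ has a known ordered list $Next(z)=(s^1,\dots,s^b)$ of distinct possible successors, where $b=b(z)\le B$ and $B\ge2$. The transition kernel $P(\cdot|z)$ is unknown.

An episode starts from a fixed distribution $\nu$, which the agent need not know, and lasts $H$ steps. The rewards $r_h(z,s')$ are known, and their sum along any path through the lists lies in $[0,1]$. Let $v(\pi)$ be the expected return of policy $\pi$, and let $v^*$ be the optimal value. An agent that follows $\pi_t$ in episode $t$ has regret

$$\mathrm{Reg}(K)=\mathbb E\sum_{t=1}^K\big(v^*-v(\pi_t)\big).$$

This is the ordinary finite-horizon objective, rather than the myopic one of Epshteyn and DeJong.

**Definition 3.1.** A *cut* is a pair $c=(z,i)$ with $1\le i<b(z)$. Its probability is $p_c=P(\{s^1,\dots,s^i\}|z)$. A *description* is a set of statements of the form $p_c\le p_d$. A *world* is a kernel that satisfies them. The description has *margin* $\beta>0$ if some world gives every listed successor probability at least $\beta$.

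The true kernel may be any world, including one with zero probabilities. First-order stochastic dominance with respect to the listed orders is a conjunction of such statements, once successors that it forces to have probability zero are removed.

Let $\preceq$ be the reflexive and transitive closure of the stated comparisons together with the relations $(z,i)\preceq(z,i+1)$. Worlds correspond exactly to the $\preceq$-monotone maps from cuts to $[0,1]$. Call $c$ and $d$ *equivalent* if $c\preceq d\preceq c$. The equivalence classes form a partial order, which we assume is nonempty.

**Definition 3.2.** The number $\alpha_k$ is the largest size of a set of classes that contains no chain of $k+1$ elements. Equivalently, it is the largest size of a union of $k$ antichains. The *width* is $w=\alpha_1$.

Clearly $\alpha_k\le kw$. We use the following classical theorem.

**Theorem 3.3** (Greene & Kleitman, 1976). *In every finite partial order, $\alpha_k$ is the minimum of $\sum_i\min\{|C_i|,k\}$ over all partitions into chains $C_1,C_2,\dots$.*

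The numbers $\alpha_k$ can be computed in polynomial time by minimum-cost flow (Frank, 1980).

Throughout, logarithms are natural, $L=2\log(|Z|BHK)$, and $C$ denotes an absolute constant. For functions on $Z$ we write $\langle y,g\rangle=\sum_zy(z)g(z)$. We use Pinsker's inequality and the standard bounds

$$\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le \mathrm{KL}(p\|q)\le\sum_x\frac{(p(x)-q(x))^2}{q(x)}.\tag{1}$$

## 4. Soft Planning

We first show why the usual planner fails. Call an agent *greedily optimistic* if it keeps a set of worlds and plays an action whose best value over that set is largest. We require the set to contain every world that agrees with the truth on all actions tried so far.

**Proposition 4.1.** *For every $K$ there is a problem with $H=1$, $B=2$, $w=1$ and $K+1$ actions on which every greedily optimistic agent has regret $K/2$.*

*Proof.* One action pays $1/2$ for certain. Action $i\in\{1,\dots,K\}$ pays $1-i/(4K)$ with probability $p_i$, and nothing otherwise. The description is $p_1\le\dots\le p_K$, and in truth every $p_i$ is zero.

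Let $i<K$ be the largest index tried so far, with $i=0$ at the start. Action $i+1$ has optimistic value $1-(i+1)/(4K)$. This exceeds $1/2$ and the optimistic value of every later action. The agent therefore picks an index at most $i+1$, and it never plays the safe action in $K$ episodes. □

Our planner is shown in Figure 1. It takes lower bounds $P^-(s'|z)$ on the transition probabilities and assigns the missing mass

$$f(z)=1-\sum_{s'}P^-(s'|z)$$

to the best successor. It then chooses actions by a soft maximum with parameter $\eta>0$.

```
SOFT PLANNING(P⁻, η)
1. V_{H+1} ← 0
2. for h = H down to 1
3.    for all z in Z
4.       G(s') ← r_h(z,s') + V_{h+1}(s') for all s' in Next(z)
5.       Q_h(z) ← Σ_{s'} P⁻(s'|z) G(s') + f(z) max_{s'} G(s')
6.    for all s in S
7.       V_h(s) ← (1/η) log Σ_a exp(η Q_h(s,a))
8.       π_h(a|s) ← exp(η (Q_h(s,a) − V_h(s))) for all a
9. return π
```
*Figure 1. Soft Planning Algorithm*

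For the rest of this section, fix inputs $0\le P_1^-\le P_2^-\le\dots\le P$, ordered entrywise. Let $f_t$, $Q_{t,h}$, $V_{t,h}$ and $\pi_t$ be the quantities computed from $P_t^-$, and put

$$V_t=\sum_s\nu(s)V_{t,1}(s),\qquad \lambda=\frac{H\log A}{\eta}.$$

Line 5 maximizes the expectation of $G$ over the distributions on $Next(z)$ that are entrywise at least $P_t^-(\cdot|z)$. Let $P_t^+$ be the maximizing kernel, which may depend on $h$.

For a partial path $\omega=(s_1,a_1,\dots,s_h,a_h)$, let $\pi_t(\omega)$ be the product of its action probabilities. For a kernel $M$, possibly with missing mass, let $M(\omega)=\nu(s_1)\prod_{i<h}M(s_{i+1}|s_i,a_i)$. Summing over the partial paths of all lengths $h\le H$ that end in $z$, define

$$y_t(z)=\sum_\omega\pi_t(\omega)P(\omega),\qquad m_t(z)=\sum_\omega\pi_t(\omega)P_t^-(\omega).$$

Thus $y_t(z)$ is the expected number of visits to $z$ under $\pi_t$. We have $m_t\le y_t$, and so $\sum_zm_t(z)\le H$.

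**Lemma 4.2.** *Let $\mathbb E_t^+$ denote expectation over an episode of $\pi_t$ under $P_t^+$. For $j\le t$,*

$$0\le\mathbb E_t^+\sum_{h=1}^H\log\frac{\pi_{t,h}(a_h|s_h)}{\pi_{j,h}(a_h|s_h)}\le\eta(V_j-V_t).\tag{2}$$

*Moreover,*

$$v^*\le V_t\le v(\pi_t)+\lambda+\langle m_t,f_t\rangle.\tag{3}$$

*Proof.* Since $P_t^+\ge P_t^-\ge P_j^-$, the kernel $P_t^+$ is feasible in the maximization that defines $Q_{j,h}$. By line 8, for all $s$ and $a$,

$$V_{j,h}(s)\ge\sum_{s'}P_t^+(s'|s,a)\big[r_h(s,a,s')+V_{j,h+1}(s')\big]-\frac1\eta\log\pi_{j,h}(a|s),$$

with equality when $j=t$. Summing along an episode with return $R$ gives

$$V_j\ge\mathbb E_t^+\Big[R-\frac1\eta\sum_h\log\pi_{j,h}(a_h|s_h)\Big],\tag{4}$$

again with equality when $j=t$. Subtracting that equality from (4) proves the upper bound in (2). The middle term of (2) is the relative entropy between the laws of an episode of $\pi_t$ and an episode of $\pi_j$, both under $P_t^+$. It is therefore nonnegative.

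The true kernel is also feasible in line 5, and the soft maximum is at least the maximum. Backward induction gives $V_t\ge v^*$.

Each action distribution has entropy at most $\log A$, so the equality in (4) gives $V_t\le\mathbb E_t^+R+\lambda$. The laws of an episode of $\pi_t$ under $P_t^+$ and under $P$ both dominate the measure obtained from $P_t^-$. That measure has total mass $1-\langle m_t,f_t\rangle$. Since $R\in[0,1]$, it follows that $\mathbb E_t^+R\le v(\pi_t)+\langle m_t,f_t\rangle$. □

In particular, $V_t$ is nonincreasing. The next lemma is the reason for using a soft maximum. It says that the current policy can visit a region much more often than an earlier policy did only if the optimistic value has dropped in between.

**Lemma 4.3.** *For $j\le t$ and every $g:Z\to[0,B]$,*

$$\langle m_t,g\rangle\le2\langle y_j,g\rangle+2BH\eta\,(V_j-V_t).$$

*Proof.* For each partial path $\omega$, with last pair $z$,

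$$\pi_t(\omega)\le2\pi_j(\omega)+2\big(\sqrt{\pi_t(\omega)}-\sqrt{\pi_j(\omega)}\big)^2.$$

Multiply by $P_t^-(\omega)g(z)$ and sum over $\omega$. Since $P_t^-\le P$, the first terms contribute at most $2\langle y_j,g\rangle$. Since $P_t^-\le P_t^+$, the second terms for paths of length $h$ contribute at most

$$2B\sum_{\omega\text{ of length }h}\Big(\sqrt{\pi_t(\omega)P_t^+(\omega)}-\sqrt{\pi_j(\omega)P_t^+(\omega)}\Big)^2.$$

By (1), this sum is at most the relative entropy between the two laws of a partial path. That is at most the relative entropy between the laws of the whole episode, which (2) bounds by $\eta(V_j-V_t)$. There are $H$ lengths. □

## 5. Soft Qualitative RL

It remains to produce the lower bounds $P_t^-$ from experience. For cuts $c\preceq d$, let $Z[c,d]$ be the set of pairs that have a cut $x$ with $c\preceq x\preceq d$. For each pair in $Z[c,d]$, fix one such cut $x=(z,i)$ in advance. Every visit to that pair yields one *sample* for $[c,d]$: the indicator that the successor is among $s^1,\dots,s^i$. Its conditional mean lies between $p_c$ and $p_d$.

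The samples for $[c,d]$ therefore bound $p_c$ from above and $p_d$ from below, even if the pairs of $c$ and $d$ have never been visited. Figure 2 makes all of these inferences. It extends the propagation of zero probabilities in Epshteyn and DeJong (2006) to arbitrary confidence bounds.

```
SOFT QUALITATIVE RL(η)
1. l(c) ← 0 and u(c) ← 1 for all cuts c
2. l(z,0), u(z,0) ← 0 and l(z,b(z)), u(z,b(z)) ← 1 for all z
3. for t = 1 to K
4.    for all c ≼ d such that [c,d] has N ≥ 1 samples, with mean q
5.       u(c) ← min{u(c), q + √(L/N)}
6.       l(d) ← max{l(d), q − √(L/N)}
7.    P⁻_t(sⁱ|z) ← max{0, l(z,i) − u(z,i−1)} for all z and i
8.    π_t ← SOFT PLANNING(P⁻_t, η)
9.    follow π_t for one episode and record the samples
```
*Figure 2. Soft Qualitative RL Algorithm*

After polynomial preprocessing, an episode takes $O(H|Z|^2B^2)$ arithmetic operations. Let $N_t[c,d]$ be the number of samples for $[c,d]$ before episode $t$.

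**Lemma 5.1.** *With probability at least $1-2/K$, the following hold for all $c\preceq d$ and all $t\le K$.*

*(a) If $N=N_t[c,d]\ge1$, the sample mean lies in $[\,p_c-\sqrt{L/N},\ p_d+\sqrt{L/N}\,]$.*

*(b) $\sum_{j<t}\sum_{z\in Z[c,d]}y_j(z)\le2N_t[c,d]+2HL$.*

*Proof.* Fix $c\preceq d$. For each $N\le HK$, the Azuma–Hoeffding inequality shows that the first $N$ samples violate (a) with probability at most $2e^{-2L}$.

For (b), let $X_j\in[0,H]$ be the number of samples in episode $j$, and let $Y_j=\sum_{z\in Z[c,d]}y_j(z)$ be its conditional mean. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j<t}(Y_j/2-X_j)/H\big)$ is a nonnegative supermartingale. It ever exceeds $e^L$ with probability at most $e^{-L}$.

There are at most $(|Z|B)^2$ choices of $c$ and $d$, and $(|Z|B)^2(2HKe^{-2L}+e^{-L})\le2/K$. □

Call this the *good event*. On it we always have $l(c)\le p_c\le u(c)$. Hence $P_1^-\le P_2^-\le\dots\le P$, and Section 4 applies.

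We divide the missing mass according to scale. For $\delta\in(0,1]$, let

$$g_t^\delta(z)=\#\{i:\ P(s^i|z)-P_t^-(s^i|z)\ge\delta\}.$$

Then $0\le g_t^\delta\le B$ and $f_t(z)=\int_0^1g_t^\delta(z)\,d\delta$. The next lemma bounds the current error under the *past* policies.

**Lemma 5.2.** *On the good event, for all $t\le K$ and $\delta\in(0,1]$,*

$$\sum_{j<t}\langle y_j,g_t^\delta\rangle\le W(\delta):=256\,L\,\alpha_{\lceil4/\delta\rceil}\,(\delta^{-2}+H).$$

*Proof.* Let $k=\lceil4/\delta\rceil$, and take a chain partition that attains the minimum in Theorem 3.3. Partition $[0,1]$ into $k$ intervals of equal length. Split each chain according to the interval that contains $p_c$. A chain $C_i$ yields at most $\min\{|C_i|,k\}$ nonempty pieces. The cuts are thus divided into at most $\alpha_k$ *groups*. Within a group, all cuts are comparable and their probabilities differ by at most $\delta/4$.

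Set $p_{(z,0)}=0$ and $p_{(z,b(z))}=1$. If $g_t^\delta(z)$ counts successor $i$, then $P(s^i|z)\ge\delta$ and

$$\big(p_{(z,i)}-l(z,i)\big)+\big(u(z,i-1)-p_{(z,i-1)}\big)\ge\delta.$$

If the first term is at least $\delta/2$, put a *lower mark* on $(z,i)$. Otherwise put an *upper mark* on $(z,i-1)$. The marked object is a cut, since the bounds are exact at indices $0$ and $b(z)$.

Two cuts of the same pair with marks of the same kind are separated by a successor of probability at least $\delta$. They therefore lie in different groups. So $g_t^\delta(z)$ is the number of combinations of a group and a kind of mark in which $z$ has a marked cut.

Consider a group that contains an upper mark. Let $c$ be a least cut with an upper mark in the group, and let $d$ be a greatest cut of the group. Every pair with an upper mark in the group belongs to $Z[c,d]$. If $N=N_t[c,d]\ge1$, then line 5 and Lemma 5.1(a) give

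$$p_c+\frac\delta2\le u(c)\le p_d+2\sqrt{L/N}\le p_c+\frac\delta4+2\sqrt{L/N}.$$

Hence $N\le64L/\delta^2$, which also holds if $N=0$. By Lemma 5.1(b), these pairs have total weight at most $128L/\delta^2+2HL$ under $\sum_{j<t}y_j$.

For lower marks, let $d$ be a greatest cut with a lower mark in the group, and let $c$ be a least cut of the group. Line 6 gives the same bound. Summing over the $2\alpha_k$ combinations completes the proof. □

We now combine Lemmas 4.3 and 5.2, comparing each policy with a window of its predecessors. The length of the window depends on the scale $\delta$.

**Theorem 5.3.** *Let $0<\varepsilon\le1/2$, and let $I$ be any number with*

$$I\ge\int_\varepsilon^1\sqrt{\alpha_{\lceil4/\delta\rceil}\,(\delta^{-2}+H)}\;d\delta.$$

*With $\eta=\sqrt{K\log A/B}\,/(LI)$, the algorithm of Figure 2 satisfies*

$$\mathrm{Reg}(K)\le\varepsilon BHK+C\,HL^{3/2}I\sqrt{BK}$$

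*in every world, for all rewards and start distributions.*

*Proof.* The integrand is at least $\sqrt2$, so $I^2\ge1/2$. Together with $\log A\le L$, this gives $\eta\le K$. The choice of $\eta$ also gives

$$K\lambda=L^2BH\eta I^2=HLI\sqrt{BK\log A}\le HL^{3/2}I\sqrt{BK}.\tag{5}$$

If $\lambda>1$, the theorem follows from $\mathrm{Reg}(K)\le K$. So assume $\lambda\le1$. The complement of the good event contributes at most $2$ to the regret, and we work on the good event from now on.

Put $\Delta_t=V_t-v^*$. By Lemma 4.2, this sequence is nonnegative and nonincreasing, and

$$v^*-v(\pi_t)\le\lambda+\langle m_t,f_t\rangle-\Delta_t.\tag{6}$$

The equality in (4) shows that $\Delta_t\le1+\lambda\le2$.

Let $D_i=2^i/\eta$. Divide the episodes into *runs*. Run $0$ consists of those with $\Delta_t\le D_0$, and run $i\ge1$ of those with $D_i/2<\Delta_t\le D_i$. Each run consists of consecutive episodes. Every nonempty run has $D_i<4$. There are therefore at most $\log_2(8K)\le2L$ nonempty runs, and their values $D_i$ sum to less than $8$.

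Fix a nonempty run, with $T$ episodes and $D=D_i$. Then $\eta D\ge1$. Throughout the run we have $\Delta_t\ge D/2-\lambda$; for run $0$ this holds because $\lambda\ge1/(2\eta)$.

Fix $\delta$ and an integer $\tau\ge1$. If $t$ is not among the first $\tau$ episodes of the run, average Lemma 4.3 over $j=t-\tau,\dots,t-1$ with $g=g_t^\delta$. By Lemma 5.2,

$$\langle m_t,g_t^\delta\rangle\le\frac{2W(\delta)}\tau+2BH\eta\,(\Delta_{t-\tau}-\Delta_t).$$

Summed over these $t$, the differences $\Delta_{t-\tau}-\Delta_t$ telescope to at most $\tau D$. The remaining episodes number at most $\tau$, and each contributes at most $BH\le BH\eta D$. Hence

$$\sum_{t\in\text{run}}\langle m_t,g_t^\delta\rangle\le\frac{2TW(\delta)}\tau+3BH\eta D\tau.$$

Choosing $\tau=\big\lceil\sqrt{TW(\delta)/(BH\eta D)}\big\rceil$ bounds the right side by

$$5\sqrt{BH\eta\,TD\,W(\delta)}+3BH\eta D.$$

Integrate this bound over $\delta\in[\varepsilon,1]$, and use $\langle m_t,g_t^\delta\rangle\le BH$ for $\delta<\varepsilon$. This gives

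$$\sum_{t\in\text{run}}\langle m_t,f_t\rangle\le\varepsilon BHT+80I\sqrt{LBH\eta\,TD}+3BH\eta D.$$

By (6), the regret of the run is at most

$$(2\lambda+\varepsilon BH)T+\Big(80I\sqrt{LBH\eta}\,\sqrt{TD}-\frac{TD}2\Big)+3BH\eta D.$$

Since $b\sqrt x-x/2\le b^2/2$, the middle term is at most $3200LBH\eta I^2$. The total over all runs is at most

$$(2\lambda+\varepsilon BH)K+6400L^2BH\eta I^2+24BH\eta.$$

The theorem follows from (5) and $I^2\ge1/2$. □

**Corollary 5.4.** *Each of the following bounds holds for a value of $\eta$ that can be computed in polynomial time, without knowledge of the world:*

*(a) $\mathrm{Reg}(K)\le C\,BH^{3/2}L^{5/2}\,\rho(K)$;*

*(b) $\mathrm{Reg}(K)\le C\,HL\,(wB^2K^2)^{1/3}$.*

*Proof.* (a) Let $k$ attain the minimum that defines $\rho(K)$. If $k<8$, then $K\le8\rho(K)$ and there is nothing to prove. Otherwise take $\varepsilon=4/k$. For $\delta\ge\varepsilon$, the integrand is at most $\sqrt{\alpha_k}\,(1/\delta+\sqrt H)$. We may therefore take $I=\sqrt{\alpha_k}\,(L+\sqrt H)$, which gives (a).

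(b) Take $\varepsilon=L(w/(BK))^{1/3}$, so that the claimed bound is $C\varepsilon BHK$. It is trivial if $\varepsilon>1/(BH)$. Otherwise $\varepsilon\le1/2$ and $H\le1/\varepsilon$. Since $\alpha_{\lceil4/\delta\rceil}\le5w/\delta$, the integral is at most

$$2\sqrt{5w}\,\big(\varepsilon^{-1/2}+\sqrt H\big)\le9\sqrt{w/\varepsilon}.$$

With $I=9\sqrt{w/\varepsilon}$ we have $L^{3/2}I\sqrt{BK}=9\varepsilon BK$, which gives (b). □

## 6. Lower Bounds

The first lower bound applies to each description individually. It leaves the states, actions, successor lists and statements as they are, and chooses only the rewards and the start distribution.

**Theorem 6.1.** *Fix any description, $H$ and $K$. In each case below, there are rewards and a start distribution, both known to the agent, for which every agent has the stated regret in some world.*

*(a) If the description has margin $\beta$, then*

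$$\mathrm{Reg}(K)\ge\frac{\sqrt\beta}{400B\sqrt H}\,\min\{K,\rho(K)\}.$$

*(b) With no assumption on the margin,*

$$\mathrm{Reg}(K)\ge\frac1{128B\sqrt H}\,\min\{K,\sqrt{wK}\}.$$

*Proof.* (a) Fix $k$. Take $\alpha_k$ classes that contain no chain of $k+1$ elements, and choose one cut from each. Keep one chosen cut for each pair that has any. If all actions of a state still carry a chosen cut, discard one of these cuts. The remaining set $X$ has size $n\ge\alpha_k/(2B)$. Let $X_s$ be its part at state $s$, and set $\nu(s)=|X_s|/n$.

*The worlds.* Let $e(c)$ be the number of elements in a longest chain of $X$ strictly below $c$. Then $e\le k$, and $e\le k-1$ on cuts equivalent to members of $X$. Let $p^\circ$ be a world that witnesses the margin. For $0<\varepsilon\le1/(2k)$ and $\theta\subseteq X$, put

$$p_c^\theta=\frac{p_c^\circ}2+\frac{e(c)}{2k}+\varepsilon\,\mathbf 1[c\text{ is equivalent to a member of }\theta].$$

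The function $e$ is monotone, and it increases by at least one from a member of $X$ to any cut strictly above it. The sum of the last two terms is therefore monotone, and it lies in $[0,1/2]$. Thus $p^\theta$ is the average of $p^\circ$ and another world. It is a world, and it gives every listed successor probability at least $\beta/2$.

Because the margin is positive, distinct cuts of one pair are inequivalent. Adding $x$ to $\theta$ affects only the pairs that have a cut equivalent to $x$. At each such pair it moves mass $\varepsilon$ between two adjacent successors. By (1), the relative entropy between the two successor distributions is at most $4\varepsilon^2/\beta$. Let $M_x$ be the number of visits to these pairs in all $K$ episodes. A pair has fewer than $B$ cuts, so $\sum_xM_x\le BHK$.

*The rewards.* Only the first step is rewarded. The action that carries $x=(z,i)\in X$ pays

$$\frac12+\frac12\Big(\mathbf 1\big[s'\in\{s^1,\dots,s^i\}\big]-p_x^\emptyset\Big).$$

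Its mean is $1/2+\varepsilon/2$ if $x\in\theta$, and $1/2$ otherwise. Every other action pays $1/2+\varepsilon/4$, and each state has such an action.

*The regret.* Draw $\theta$ independently at each state with $X_s\ne\emptyset$. With probability $1/2$ it contains no member of $X_s$, and otherwise it contains one uniformly chosen member.

Fix $s$ and the part of $\theta$ outside $X_s$. Use the subscript $0$ for the world with no member of $X_s$, and $x$ for the world with member $x$. Let $F_x\in[0,1]$ be the average, over the episodes, of the agent's conditional probability of choosing the action of $x$ if the episode starts at $s$. The expected regret from episodes that start at $s$ is at least

$$\frac{K\nu(s)\varepsilon}8\Big[\sum_{x\in X_s}\mathbb E_0F_x+\frac1{|X_s|}\sum_{x\in X_s}(1-\mathbb E_xF_x)\Big]\ge\frac{K\varepsilon}{8n}\sum_{x\in X_s}\big(1+\mathbb E_0F_x-\mathbb E_xF_x\big).$$

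The chain rule for relative entropy and Pinsker's inequality give

$$\mathbb E_xF_x-\mathbb E_0F_x\le\sqrt{2\varepsilon^2\,\mathbb E_0M_x/\beta}.$$

Case $0$ has prior probability $1/2$. Hence the average of $\mathbb E_0M_x$ over the rest of $\theta$ is at most $2\mathbb EM_x$, where $\mathbb E$ includes the whole prior. Summing over $s$ and applying Jensen's inequality, the average regret is at least

$$\frac{K\varepsilon}8\Big(1-\sqrt{\frac{4\varepsilon^2BHK}{\beta n}}\Big).\tag{7}$$

This is at least $K\varepsilon/16$ when $\varepsilon^2\le\beta\alpha_k/(32B^2HK)$. The largest allowed $\varepsilon$ gives regret at least

$$\frac{\sqrt\beta}{100B\sqrt H}\,\min\Big\{\frac Kk,\sqrt{\alpha_kK}\Big\}.$$

Take the least $k$ with $\sqrt{\alpha_kK}\ge K/k$, which is at most $K$. If $k=1$, the minimum above is $K$. Otherwise it is $K/k$, and $\rho(K)\le2K/(k-1)\le4K/k$. This proves (a).

(b) Construct $X$ with $k=1$, so that it is an antichain, and let $\varepsilon\le1/4$. Set $p_c^\theta=1/2+\varepsilon\mathbf 1[x\in\theta]$ if $c$ is equivalent to $x\in X$. Set $p_c^\theta=1$ if $c$ is strictly above a member of $X$, and $p_c^\theta=0$ in all other cases. This map is monotone, so it is a world.

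A pair with a cut equivalent to $x$ has two successors of positive probability. Adding $x$ to $\theta$ changes their probabilities from $1/2$ to $1/2\pm\varepsilon$, with relative entropy at most $8\varepsilon^2$. The argument above therefore yields (7) with $\beta=1/2$. Taking $\varepsilon=\min\{1/4,\sqrt{w/(64B^2HK)}\}$ proves (b). □

The second lower bound shows that the factor $B^{2/3}$ in Corollary 5.4(b) is necessary. It uses a perturbation that alternates across the successors of one action, but looks like a smooth shift to the other actions it affects.

**Theorem 6.2.** *For all $w\ge1$, $B\ge2$, $H\ge1$ and $K\ge wB^2$, there is a problem with $B+1$ states, at most $5K$ actions and a description consisting of $w$ chains, on which every agent has regret at least $(wB^2K^2)^{1/3}/270$ in some world.*

*Proof.* Let $M=\lceil4(K/(wB^2))^{1/3}\rceil$, so that $4\le M\le5(K/(wB^2))^{1/3}$. The start state has actions $(\kappa,j,i)$, where $1\le\kappa\le w$, $0\le j<M$ and $1\le i\le B^2$. There are $wMB^2\le5K$ of them. Actions with the same $\kappa$ and $j$ form a *cluster*. Every action has the same successors $s^1,\dots,s^B$, which are absorbing and give no further reward.

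For each $\kappa$, the description orders the cuts $((\kappa,j,i),\ell)$ lexicographically by $(\ell,j,i)$. In the *base world*, such a cut has probability $(\ell+j/M)/(B+1)$. Every successor then has probability at least $1/(B+1)$. Consecutive distinct values along a chain differ by $\sigma=1/(M(B+1))$.

Put $b_\ell=\sigma\min\{\ell,B-\ell\}/B$ for $0\le\ell\le B$. Then $b_0=b_B=0$, $b_\ell\le\sigma/2$ and $|b_\ell-b_{\ell-1}|\le\sigma/B$. For an action $x=(\kappa,j,i)$, obtain *world $x$* from the base world by two changes:

- Add $b_\ell$ to cut $\ell$ of $x$, for every odd $\ell$.
- Add $b_\ell$ to cut $\ell$ of $(\kappa,j,i')$, for every $\ell$ and every $i'>i$.

These changes preserve the lexicographic order. Every successor keeps probability at least $1/(2(B+1))$.

Each action pays $1/2+(\xi-\bar\xi)/2$. Here $\xi$ indicates that the successor has odd index, and $\bar\xi$ is the mean of $\xi$ for that action in the base world. In world $x$, every action outside the cluster of $x$ has mean reward $1/2$. Action $x$ has mean reward $1/2+\gamma/2$, where

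$$\gamma=\sum_{\ell\text{ odd}}b_\ell\ge\frac\sigma B\cdot\frac{\lfloor B^2/4\rfloor}2\ge\frac{\sigma B}9\ge\frac2{27M}.$$

The first inequality holds because $\sum_\ell\min\{\ell,B-\ell\}=\lfloor B^2/4\rfloor$, and the odd terms exceed the even terms in total by $0$ or $1$.

We bound the relative entropy from the base world to world $x$ using (1). For one play of $x$ it is at most $B(\sigma/2)^2\cdot2(B+1)\le B^2\sigma^2$. For another action in the same cluster it is at most $B(\sigma/B)^2\cdot2(B+1)\le3\sigma^2$. For all other actions it is zero.

A single play thus contributes at most $4B^2\sigma^2$ to the sum over all $wMB^2$ worlds. Averaged over $x$, the relative entropy of the whole history is at most

$$\frac{4\sigma^2K}{wM}\le\frac{4K}{wM^3B^2}\le\frac1{16}.$$

In the base world, the fraction of episodes spent in the cluster of $x$ averages to $1/(wM)\le1/4$ over $x$. By the inequalities of Pinsker and Jensen, the expected fraction in world $x$ averages to at most $1/2$. The average regret is therefore at least

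$$\frac{K\gamma}4\ge\frac K{54M}\ge\frac{(wB^2K^2)^{1/3}}{270}.\qquad\square$$

## 7. Examples

**Unknown scalar noise.** In the mountain car and cart-pole problems of Epshteyn and DeJong (2006), the dynamics are known and the engine force $F$ has an unknown distribution. The forces that lead from a pair $z$ to a given grid cell form an interval. List the successors in the order of these intervals. Every cut is then an event of the form $\{F\le t\}$ or $\{F<t\}$. Any two such events are nested, so $w=1$.

Corollary 5.4(b) gives regret $O(HL(BK)^{2/3})$ for every noise distribution and every reward function. The agent needs only the order of the thresholds, not their values.

Conversely, assigning increasing thresholds to the cuts of a chain turns every world into a noise distribution. Theorem 6.2 with $w=1$ therefore shows that $(BK)^{2/3}$ cannot be improved over the class of systems driven by one scalar force.

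**Dominance between actions.** Suppose that every pair has $B$ outcomes, listed from worst to best. The expert gives any partial order on $Z$ and states that the rank of the outcome is stochastically larger at larger pairs. The uniform distribution satisfies all of these statements, so the margin is $1/B$.

Corollary 5.4(a) and Theorem 6.1(a) then show that, for every such order, the minimax regret over rewards and start distributions is $\min\{K,\rho(K)\}$, up to a polynomial in $B$, $H$ and $L$. The same holds for every description with $B=2$, since setting all cuts to $1/2$ gives margin $1/2$.

**Monotonicity in several coordinates.** Suppose that $B=2$ and that the cuts are success probabilities indexed by a grid $\{1,\dots,m\}^d$. If the expert states monotonicity in one coordinate, the order consists of $m^{d-1}$ chains, and $\alpha_k=m^{d-1}\min\{k,m\}$.

Now let the expert state monotonicity in all $d$ coordinates. The level sets of the coordinate sum are antichains, and there are at most $dm$ of them. Taking the $k$ largest shows that $\alpha_k\ge m^{d-1}\min\{k,m\}/d$. The additional statements thus reduce $\rho(K)$ by a factor of at most $\sqrt d$. In the worst case over tasks, monotonicity in every coordinate is worth little more than monotonicity in one.

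## 8. Conclusion

The exploration required by a qualitative description is governed by the antichains of the order it places on cumulative transition probabilities. Up to factors polynomial in $B$, $H$ and $L$, the width determines when learning becomes possible. For descriptions with a margin, the numbers $\alpha_k$ determine the whole regret curve. A soft form of optimistic value iteration attains these rates in polynomial time.

The results assume a fixed start distribution and one linear order on the successors of each pair. We have not determined the optimal dependence on the horizon. For an individual description with negligible margin, we place the rate only between $\sqrt{wK}$ and $\rho(K)$.
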